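# When is the conditional mean the solution of a convex program?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear inverse problem with Gaussian noise can be solved by averaging the posterior or by minimizing a penalized least squares criterion. Gribonval and Machart proved that the first method is always an instance of the second. For under-determined problems, however, their theorem gives no control on convexity. We make two contributions. First, for every non-degenerate prior and every design matrix, we give necessary and sufficient conditions for the criterion, or the penalty itself, to admit a convex choice. A new condition appears: the estimate must grow at most linearly with a quantity measuring the information carried by the observation. Whenever the criterion can be convex, it can also be real-analytic with a positive definite Hessian. Second, we reduce the excess risk of the best convex penalty exactly to a denoising problem, and we compute its worst case over priors.

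## 1 Introduction

We observe $Y=AZ+B$, where $A\in\mathbb R^{n\times D}$ is nonzero and of any rank, $Z\sim P$, and $B\sim\mathcal N(0,\Sigma)$ is independent of $Z$, with $\Sigma\succ0$. Writing $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$, the posterior is
$$P_y(dz)\propto e^{-\|y-Az\|_\Sigma^2/2}\,P(dz).$$
We assume throughout that $P$ is *non-degenerate*, meaning not carried by an affine hyperplane. We also assume that each $P_y$ has a mean, which is automatic if $\mathbb E\|Z\|<\infty$ or if $A$ is injective.

### 1.1 Two descriptions of one estimator

The minimum mean squared error (MMSE) estimator $\psi(y)$ is the mean of $P_y$. We say that a penalty $\phi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ *represents* $\psi$ if, for every $y$, $\psi(y)$ is the unique minimizer of
$$F_y(z):=\tfrac12\|y-Az\|_\Sigma^2+\phi(z).\tag{1}$$

Gribonval [1] found such a penalty for white Gaussian denoising. Gribonval and Machart [2, Theorem 2] obtained one for colored noise and designs of full row rank. For *invertible* $A$, they also showed that it is convex exactly when the density $p_Y$ of $Y$, the *evidence*, is log-concave.

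Later work on denoising treats other noise models [3, 4], log-concave priors [5], weak convexity and analyticity of the penalty [6, 7], and its dependence on the noise level [8].

### 1.2 Does convexity survive a kernel?

Along $\ker A$, the construction of [2] adds a term that vanishes on the image of $\psi$. This image is usually curved, and the added term need not be convex. Two questions are left open in [2]: whether the freedom in this term can yield better optimization properties, and how much accuracy is lost by requiring convexity.

When $P$ has enough exponential moments, conjugating a log-partition function in all $D$ variables is a classical way to obtain a convex program [9, 10]. This gives neither a necessary condition nor a test for the existence of a convex penalty.

Barriers for convex regularization with large random designs are established in [11, 12]. They are asymptotic, and concern symmetric or separable penalties that are not adapted to the realized design. Here, as in [2], $A$ is fixed and the penalty may depend on it.

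### 1.3 Main contributions

Let $\mathcal I(y):=\mathrm{KL}(P_y\|P)$ be the information gained by observing $y$. Convex functions in the next statement are, as usual, lower semicontinuous (lsc).

*Theorem* (Informal version of the main result). The MMSE estimator is represented by a penalty that makes every $F_y$ convex if and only if
$$\|\psi(y)\|=O\big(1+\mathcal I(y)+\mathbb E(\|AZ\|_\Sigma^2\mid Y=y)\big).$$
It is represented by a convex penalty if and only if $p_Y$ is log-concave and $\|\psi(y)\|=O(1+\mathcal I(y))$. In all cases, and for every $\varepsilon>0$, it is represented by an analytic penalty with $\nabla^2F_y\succeq-\varepsilon\mathbf I$.

The growth conditions can fail even when the evidence is Gaussian and the prior has moments of all orders. We also prove that the excess risk of convex penalties depends on the prior only through the law of $AZ$. Its supremum over priors is $\operatorname{tr}(A^\top\Sigma^{-1}A)^+$, where $^+$ denotes the pseudo-inverse.

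### 1.4 Outline of the paper

Section 2 proceeds from denoising to the design $[\mathbf I\ \ 0]$, and then to the general theorem. Section 3 illustrates its conditions and computes the cost of convexity. Section 4 lists some remaining questions.

## 2 Steps towards the main result

### 2.1 White Gaussian denoising

Let $X\in\mathbb R^r$ be non-degenerate, and let $T=X+B$ with independent $B\sim\mathcal N(0,\mathbf I)$. The posterior $P_t$ has density $e^{\langle t,x\rangle-\|x\|^2/2-K(t)}$ with respect to the prior, where
$$K(t):=\log\mathbb E\,e^{\langle t,X\rangle-\|X\|^2/2}.$$
Denote its mean by $\psi_1(t)$ and its covariance by $C(t)$. Let $U$ be the interior of the convex hull of the support of $X$. We use the following standard facts on exponential families.

**Theorem 1** ([13, Theorems 2.7 and 3.6], [9, Theorem 3.3]). *The function $K$ is analytic, $\nabla K=\psi_1$, and $\nabla^2K=C\succ0$. The map $\psi_1$ is an analytic diffeomorphism from $\mathbb R^r$ onto $U$. Hence the convex conjugate $K^*$ is analytic on $U$, and at $x=\psi_1(t)$,*
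$$K^*(x)=\langle t,x\rangle-K(t),\qquad\nabla K^*(x)=t,\qquad\nabla^2K^*(x)=C(t)^{-1}.$$

For $\lambda\in[0,1]$ and $x\in U$, set
$$f_\lambda(x):=K^*(x)-\tfrac{1-\lambda}2\|x\|^2.$$
Up to a constant, $f_0$ is the penalty of [1]. Integrating the logarithm of the posterior density against $P_t$ gives
$$f_\lambda(\psi_1(t))=\mathcal I(t)+\tfrac12\operatorname{tr}C(t)+\tfrac\lambda2\|\psi_1(t)\|^2\ \ge0.\tag{2}$$
This identity is a form of entropy duality; see [9] and [8, Appendix B].

**Lemma 1.** *The function $f_\lambda$ is convex if and only if $(1-\lambda)C(t)\preceq\mathbf I$ for all $t$. In that case it is strictly convex, and $\|x\|\le c(1+f_\lambda(x))$ on $U$ for some constant $c$.*

*Proof.* The first claim follows from $\nabla^2f_\lambda(\psi_1(t))=C(t)^{-1}-(1-\lambda)\mathbf I$. Assume now that $f_\lambda$ is convex.

Suppose $x=\psi_1(t)$ and $f_\lambda(x)\le M$. By (2), $\mathcal I(t)\le M$ and $\operatorname{tr}C(t)\le2M$. Chebyshev's inequality gives $P_t(E)\ge1/2$ for $E=\{\|X-x\|\le2\sqrt M\}$. The data processing inequality then gives
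$$M\ge\mathcal I(t)\ge\tfrac12\log(1/P(E))-\log2.$$
Since $P(E)\to0$ as $\|x\|\to\infty$, the sublevel sets of $f_\lambda$ are bounded.

Fix $x_0\in U$, and choose $R$ so that $\{f_\lambda\le f_\lambda(x_0)+1\}$ lies in the open ball of radius $R$ about $x_0$. Outside this ball, convexity gives $f_\lambda(x)-f_\lambda(x_0)\ge\|x-x_0\|/R$. This proves the growth bound.

Finally, suppose that $f_\lambda$ is affine on a nontrivial segment. Its supporting plane at the midpoint touches it along the whole segment, so $\nabla f_\lambda$ equals a constant $p$ there. Equivalently,
$$\psi_1(p+(1-\lambda)x)=x$$
on the segment. By analyticity, this holds on the whole line through the segment. That line therefore lies in $U$, and $\nabla f_\lambda=p$ on it. Being affine and nonnegative on a line, $f_\lambda$ is constant on it, which contradicts the growth bound. $\square$

### 2.2 Lifting a convex function

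In this subsection, $U\subseteq\mathbb R^r$ is any nonempty open convex set, and $g:U\to\mathbb R^m$ is continuous, with graph $\Gamma$.

**Definition 1.** A *lift* of $(f,g)$ is a function $\Phi:U\times\mathbb R^m\to\mathbb R$ such that $\Phi(x,w)\ge f(x)$, with equality exactly on $\Gamma$.

The idea of convexifying a graph placed over a strictly convex function comes from inverse parametric programming. Baes, Diehl and Necoara [14] used it to realize continuous maps on compact sets as solution maps of convex programs; see also [15]. Our domain is not compact, $f$ is imposed, and we want smoothness.

We use smoothed maxima, as in [16], together with Whitney's approximation theorem [17]: *given a $C^\infty$ function on an open subset of a Euclidean space and a positive continuous function $\theta$ on that set, there is an analytic function whose derivatives of order at most two differ from those of the given function by less than $\theta$ at every point.*

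Fix $\eta_1,\eta_2,\ldots\in C_c^\infty(U)$ with locally finite supports and no common zero. For a symmetric matrix $H$, we write $H[e]=e^\top He$.

**Lemma 2.** *Let $f:U\to[0,\infty)$ be $C^\infty$ and strictly convex, with $\|x\|\le c(1+f(x))$ on $U$.*

1. *If $\|g\|/(1+f)$ is unbounded, there is a unit vector $u$ with the following property. Every convex lsc $\Phi:U\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ that equals $f$ on $\Gamma$ satisfies $\Phi(x,g(x)+au)\le f(x)$ for all $x\in U$ and $a\ge0$.*
2. *If $\|g\|/(1+f)$ is bounded, then $(f,g)$ has a convex $C^\infty$ lift.*
3. *If, in case 2, $f$ and $g$ are analytic and $\nabla^2f\succ0$, there is an analytic lift with an everywhere positive definite Hessian.*

*Proof of 1.* Choose $x_k$ with $\|g(x_k)\|/(1+f(x_k))\to\infty$ and $g(x_k)/\|g(x_k)\|\to u$. Put $\epsilon_k=a/\|g(x_k)\|$. Then $\epsilon_k$, $\epsilon_kf(x_k)$ and $\epsilon_kx_k$ all tend to zero, so
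$$(1-\epsilon_k)(x,g(x))+\epsilon_k(x_k,g(x_k))\longrightarrow(x,g(x)+au).$$
For large $k$, the value of $\Phi$ at the left side is at most $(1-\epsilon_k)f(x)+\epsilon_kf(x_k)$, which tends to $f(x)$. Lower semicontinuity concludes.

*Proof of 2.* Let $\mathcal L$ be the set of affine functions $\ell$ on $\mathbb R^r\times\mathbb R^m$ such that $\ell(x,g(x))\le f(x)$ on $U$. We first show that $\mathcal L$ separates every point $(x_0,w_0)\notin\Gamma$ from the graph.

Take any unit vector $u$ with $2\delta:=\langle u,w_0-g(x_0)\rangle>0$, and let
$$d(x):=f(x)-f(x_0)-\langle\nabla f(x_0),x-x_0\rangle.$$
Choose a closed ball in $U$, of radius $\rho>0$ about $x_0$, on which $\|g-g(x_0)\|\le\delta$. By strict convexity, $d\ge\kappa>0$ on its boundary. Hence $d(x)\ge\kappa\|x-x_0\|/\rho$ outside the ball. There, the functions $1$, $\|x-x_0\|$, $f$ and $\|g\|$ are in turn bounded by multiples of $d$. So, for some $M>0$,
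$$\|g(x)-g(x_0)\|\le\delta+Md(x)\qquad(x\in U).$$
It follows that
$$\ell(x,w):=f(x_0)+\langle\nabla f(x_0),x-x_0\rangle+\frac{\langle u,w-g(x_0)\rangle-\delta}{M}$$
belongs to $\mathcal L$. Moreover $\ell(x_0,w_0)>f(x_0)$ and $\nabla_w\ell=u/M$.

Let $(\ell_k)$ be dense in $\mathcal L$, and set $h_k(x,w)=\ell_k(x,w)-f(x)$. The admissible vectors $u$ above contain a basis of $\mathbb R^m$. Since strict inequality and linear independence are open conditions,
$$\text{at each point off }\Gamma,\ \text{the vectors }\nabla_wh_k\text{ with }h_k>0\text{ span }\mathbb R^m.\tag{3}$$

Take $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $(-\infty,0]$, $\chi''>0$ on $(0,\infty)$, and $\chi'\le1$. Define
$$\Phi:=f+\sum_{k\ge1}\epsilon_k\,\chi(h_k).$$
We choose $\epsilon_k>0$ so that $\sum\epsilon_k\le1/2$, and so that the $k$-th term has $C^k$ norm at most $2^{-k}$ on the $k$-th set of a compact exhaustion of $U\times\mathbb R^m$. Then $\Phi$ is $C^\infty$. It is a lift, by (3) and because every $h_k\le0$ on $\Gamma$. In a direction $e=(v,\omega)$,
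$$\nabla^2\Phi[e]=\Big(1-\sum_k\epsilon_k\chi'(h_k)\Big)\nabla^2f[v]+\sum_k\epsilon_k\chi''(h_k)\langle\nabla h_k,e\rangle^2\ \ge\ \tfrac12\nabla^2f[v].\tag{4}$$
Thus $\Phi$ is convex.

*Proof of 3.* By (3) and (4), $\nabla^2\Phi[e]>0$ for $e\ne0$, except possibly on $\Gamma$ with $v=0$. We add curvature in these directions.

Write $s=w-g(x)$, and let $\dot s=\omega-\partial_vg(x)$ be its derivative along $e$. Take $\zeta\in C_c^\infty(\mathbb R^m)$ nonnegative and equal to $1$ on the unit ball, and put
$$q_j(x,w):=\eta_j(x)^2\zeta(s)\|s\|^2.$$
Uniformly over $x\in\operatorname{supp}\eta_j$ and $\|s\|<1$,
$$\nabla^2q_j[e]=2\eta_j^2\|\dot s\|^2+8\eta_j(\partial_v\eta_j)\langle s,\dot s\rangle+O(\|v\|^2)\ \ge\ \eta_j^2\|\dot s\|^2-M_j\|v\|^2.$$
On $\operatorname{supp}\eta_j$, $\nabla^2f$ is uniformly positive definite. The part of $\operatorname{supp}q_j$ where $\|s\|\ge1$ is compact and disjoint from $\Gamma$, so $\nabla^2\Phi$ is uniformly positive definite there. Using (4), we can therefore choose $\delta_j>0$ so that $\tfrac12\Phi+\delta_jq_j$ is convex, with second derivative along $e$ at least $\delta_j\eta_j^2\|\dot s\|^2$ on $\Gamma$. Consequently
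$$\Phi_1:=\Phi+\sum_{j\ge1}2^{-j}\delta_jq_j=\tfrac12\Phi+\sum_{j\ge1}2^{-j}\big(\tfrac12\Phi+\delta_jq_j\big)$$
is a $C^\infty$ lift with $\nabla^2\Phi_1\succ0$ everywhere.

Since $\Phi_1=f$ and $\nabla_w\Phi_1=0$ on $\Gamma$, Taylor's formula gives
$$\Phi_1=f+s^\top Qs,\qquad Q(x,w):=\int_0^1(1-a)\,\nabla^2_{ww}\Phi_1(x,g(x)+as)\,da.$$
Approximate the entries of $Q$ by Whitney's theorem with tolerance $\theta$, obtaining $\tilde Q$. The function $\Phi_2:=f+s^\top\tilde Qs$ is analytic. We have $\|\nabla^2\Phi_2-\nabla^2\Phi_1\|\le M\theta$ for a positive continuous function $M$ that does not depend on $\theta$. Choosing $\theta=\lambda_{\min}(\nabla^2\Phi_1)/(2M)$ gives $\nabla^2\Phi_2\succ0$.

Finally, the strictly convex function $\Phi_2(x,\cdot)$ is stationary at $g(x)$, with value $f(x)$. So $\Phi_2$ is a lift. $\square$

No growth condition is needed if a little negative curvature is allowed.

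**Lemma 3.** *If $g$ is analytic and $\varepsilon>0$, there is an analytic $h\ge0$ on $U\times\mathbb R^m$ that vanishes exactly on $\Gamma$, has $\nabla_wh\ne0$ off $\Gamma$, and satisfies $\|\nabla^2h\|\le\varepsilon$.*

*Proof.* Take $h=a(x)(1-e^{-\|w-g(x)\|^2})$ with $a>0$ analytic. Only the Hessian bound needs an argument. The function $e^{-\|s\|^2}$ has bounded derivatives, so
$$\|\nabla^2h(x,w)\|\le M(x)\max_{|\alpha|\le2}|\partial^\alpha a(x)|$$
for a positive continuous $M$ that does not depend on $a$. For small enough $\delta_j>0$, the positive function $a_0=\sum_j\delta_j\eta_j^2$ has its derivatives of order at most two bounded by $\varepsilon/(2M)$. Let $a$ be a Whitney approximation of $a_0$ with tolerance $a_0/2$. $\square$

### 2.3 The design $[\mathbf I\ \ 0]$

Now let $Z=(X,W)\in\mathbb R^r\times\mathbb R^m$, and observe $T=X+B$ as in Section 2.1. The posterior density with respect to the prior is unchanged, and so is $\mathcal I(t)$. We have $\psi=(\psi_1,\psi_2)$, where
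$$\psi_2(t)=e^{-K(t)}\,\mathbb E\big(We^{\langle t,X\rangle-\|X\|^2/2}\big).$$
This Laplace transform converges absolutely for every $t$, so $\psi_2$ is analytic. Hence $g:=\psi_2\circ\psi_1^{-1}$ is analytic on $U$.

**Lemma 4.** *Let $\lambda\in[0,1]$.*

1. *Suppose $\phi\not\equiv+\infty$ and $\psi(t)$ minimizes $F_t$ for every $t$. After adding a constant to $\phi$, the function $\Phi=\phi+\frac\lambda2\|x\|^2$ satisfies*
$$\min_w\Phi(x,w)=\Phi(x,g(x))=f_\lambda(x)\qquad(x\in U).\tag{5}$$
2. *Let $\Phi$ be a convex lift of $(f_\lambda,g)$, and let $\bar\Phi$ be the lsc hull of its extension by $+\infty$. Then $\phi=\bar\Phi-\frac\lambda2\|x\|^2$ represents $\psi$.*

*Proof.* For 1, we adapt the uniqueness argument for denoising [1, 4]. The function
$$v(t):=\max_{x,w}\big\{\langle t,x\rangle-\tfrac12\|x\|^2-\phi(x,w)\big\}\tag{6}$$
is finite and convex. The maximum is attained at $\psi(t)$, so $\nabla K(t)=\psi_1(t)\in\partial v(t)$. On every line, $v$ is locally Lipschitz and its derivative agrees almost everywhere with that of $K$. Thus $v-K$ is constant, and we normalize it to zero. At $x=\psi_1(t)$, this reads $\phi(x,g(x))+\frac12\|x\|^2=K^*(x)$. Since $g(x)$ also minimizes $\phi(x,\cdot)$, (5) follows.

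For 2, $\bar\Phi$ is proper and convex, and equals $\Phi$ on the open set $U\times\mathbb R^m$ [18, Theorem 7.4]. So $F_t$ is convex, and on this set
$$F_t(x,w)=\tfrac12\|t\|^2+\big[K^*(x)-\langle t,x\rangle\big]+\big[\Phi(x,w)-f_\lambda(x)\big].\tag{7}$$
The first bracket is minimal only at $x=\psi_1(t)$. The second is nonnegative and vanishes only at $w=g(x)$. Thus $\psi(t)$ is a strict local minimizer of a convex function, hence its unique global minimizer. $\square$

### 2.4 The general inverse problem

**Definition 2.** For $\lambda\in[0,1]$, a penalty $\phi$ is *$\lambda$-convex* if $\phi+\frac\lambda2\|A\cdot\|_\Sigma^2$ is proper, convex and lsc.

Thus $\lambda=0$ asks for a convex penalty, while $\lambda=1$ asks only that the criteria (1) be convex. Let $\Omega$ be the open convex set of those $z$ for which $Az$ lies in the relative interior of the convex hull of the support of $AZ$.

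**Theorem 2** (Main result). *Let $\lambda\in[0,1]$.*

1. *For every $\varepsilon>0$, $\psi$ is represented by a penalty that is analytic on $\Omega$ and $+\infty$ elsewhere, such that $\nabla^2F_y\succeq-\varepsilon\mathbf I$ on $\Omega$ and $\psi(y)$ is the only stationary point of $F_y$.*
2. *$\psi$ is represented by a $\lambda$-convex penalty if and only if both of the following hold:*
$$(1-\lambda)\operatorname{Cov}(AZ\mid Y=y)\preceq\Sigma\quad\text{for all }y,\tag{V$_\lambda$}$$
$$\sup_y\frac{\|\psi(y)\|}{1+\mathcal I(y)+\lambda\,\mathbb E(\|AZ\|_\Sigma^2\mid Y=y)}<\infty.\tag{G$_\lambda$}$$
3. *In that case the penalty can be chosen $C^\infty$ on $\Omega$. If $(\mathrm V_\lambda)$ holds with $\prec$ for every $y$, as it always does when $\lambda=1$, the penalty can be chosen analytic on $\Omega$ with $\nabla^2\phi+\lambda A^\top\Sigma^{-1}A\succ0$ there.*
4. *Suppose that $(\mathrm G_\lambda)$ fails, and that a $\lambda$-convex penalty has $\psi(y)$ among the minimizers of $F_y$ for every $y$. Then there is a nonzero $u\in\ker A$ such that, for every $y$, the whole half-line $\psi(y)+\mathbb R_+u$ minimizes $F_y$.*

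*Proof.* Let $r=\operatorname{rank}A$ and $m=D-r$. A singular value decomposition gives $\Sigma^{-1/2}A=OL$, where $O^\top O=\mathbf I_r$ and $LL^\top$ is diagonal and invertible. Let the columns of $N$ be an orthonormal basis of $\ker A$, and put
$$x=Lz,\qquad w=N^\top z,\qquad t=O^\top\Sigma^{-1/2}y.\tag{8}$$
Then $z=L^+x+Nw$ and $\|Az\|_\Sigma=\|x\|$. The map $y\mapsto t$ is onto, and $\|y-Az\|_\Sigma^2-\|t-x\|^2$ does not depend on $z$.

We are therefore in the setting of Section 2.3, with $\Omega=U\times\mathbb R^m$ and $\mathcal I(y)=\mathcal I(t)$. The change of variables affects $\varepsilon$ and $\|\psi\|$ only up to constant factors. Also
$$\Sigma^{-1/2}\operatorname{Cov}(AZ\mid Y=y)\,\Sigma^{-1/2}=OC(t)O^\top.$$
So $(\mathrm V_\lambda)$ means that $f_\lambda$ is convex, and its strict form means that $\nabla^2f_\lambda\succ0$. If $m=0$, read $g=0$, $h=0$ and $\Phi=f_\lambda$ below.

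For item 1, take $\phi=f_0+h$ on $\Omega$, with $h$ from Lemma 3. Formula (7) holds with $h$ as its second bracket. This gives the unique minimizer and the Hessian bound. At a stationary point, $\nabla_wh=0$ forces $w=g(x)$. Then $\nabla h=0$, so $\nabla K^*(x)=t$, and the point is $\psi(t)$.

Next we claim that, under $(\mathrm V_\lambda)$,
$$(\mathrm G_\lambda)\iff\|g\|/(1+f_\lambda)\text{ is bounded on }U.\tag{9}$$
Indeed, by (2), the denominator in $(\mathrm G_\lambda)$ is comparable to $1+f_\lambda(\psi_1(t))$, uniformly in $t$. For $\lambda>0$ this follows from $\mathbb E(\|X\|^2\mid T=t)=\operatorname{tr}C(t)+\|\psi_1(t)\|^2$. For $\lambda=0$ it follows from $\operatorname{tr}C(t)\le r$. Lemma 1 bounds $\|\psi_1\|$ by a multiple of this denominator, so only $\psi_2=g\circ\psi_1$ matters. This proves (9).

Suppose that $(\mathrm V_\lambda)$ and $(\mathrm G_\lambda)$ hold. By Lemma 1 and (9), Lemma 2 provides a convex lift of $(f_\lambda,g)$ with the stated regularity. Lemma 4 turns it into a representing penalty. This proves sufficiency in item 2, and item 3.

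Conversely, let $\phi$ be $\lambda$-convex, with $\psi(t)$ minimizing $F_t$ for every $t$. By (5), $f_\lambda$ is a partial minimum of a convex function, so $(\mathrm V_\lambda)$ holds. If $(\mathrm G_\lambda)$ fails, then Lemma 1, (9) and part 1 of Lemma 2 give a unit vector $u$ such that $\psi(t)+(0,au)$ minimizes $F_t$ for all $t$ and all $a\ge0$. This proves item 4, and hence necessity in item 2. $\square$

*Remark 1.* Differentiating the evidence twice gives
$$\nabla^2\log p_Y(y)=\Sigma^{-1}\operatorname{Cov}(AZ\mid Y=y)\,\Sigma^{-1}-\Sigma^{-1}.$$
So $(\mathrm V_0)$ is log-concavity of $p_Y$. If $A$ is injective, $(\mathrm V_\lambda)$ implies $(\mathrm G_\lambda)$ by (9). Item 1 thus strengthens the representation in [2, Theorem 2], and item 2 contains the convexity statement of [2, Lemma 2].

## 3 Connections between the MMSE and convex regularization

### 3.1 Reading the growth condition

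**Corollary 1.** *If $\mathbb E\,e^{\delta\|Z\|-\kappa\|AZ\|_\Sigma^2}<\infty$ for some $\delta>0$ and $\kappa\ge0$, then $\psi$ is represented by a penalty for which every $F_y$ is convex, and analytic on $\Omega$ with a positive definite Hessian. If one can take $\kappa=0$, then $\psi$ is represented by a convex penalty if and only if $p_Y$ is log-concave.*

*Proof.* The Donsker–Varadhan inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$, with $Q=P_y$, gives
$$\delta\|\psi(y)\|\le\mathcal I(y)+\kappa\,\mathbb E(\|AZ\|_\Sigma^2\mid Y=y)+\log\mathbb E\,e^{\delta\|Z\|-\kappa\|AZ\|_\Sigma^2}.$$
This implies $(\mathrm G_1)$, and also $(\mathrm G_0)$ when $\kappa=0$. $\square$

In the following examples, $Z=(X,W)\in\mathbb R^2$, $A=[1\ \ 0]$ and $\Sigma=\sigma^2$. In the first two, $X\sim\mathcal N(0,1)$, so the evidence is Gaussian. The posterior of $X$ is then $\mathcal N(\mu,\tau)$, with $\mu=y/(1+\sigma^2)$ and $\tau=\sigma^2/(1+\sigma^2)$. Since $\mathcal I(y)=\mu^2/2+\text{const}$, every condition $(\mathrm G_\lambda)$ reads $\mathbb E(W\mid Y=y)=O(1+\mu^2)$.

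*Example 1 (no convex program).* If $W=X^3$, then $\mathbb E(W\mid Y=y)=\mu^3+3\tau\mu$. No lsc convex program of the form (1) has $\psi(y)$ as its unique solution for all $y$. Adding an independent centered Gaussian variable to $W$ gives a prior with a smooth positive density and the same property.

*Example 2 (a noise threshold).* Let $W=\operatorname{Re}e^{\alpha X^2}$, with $\alpha=(1+3i)/10$. A Gaussian integral gives
$$\mathbb E(W\mid Y=y)=\operatorname{Re}\frac{e^{\beta\mu^2}}{\sqrt{1-2\alpha\tau}},\qquad\beta=\frac{\alpha}{1-2\alpha\tau}=\frac{1-2\tau+3i}{10\,|1-2\alpha\tau|^2}.$$
For $\sigma\ge1$ this is bounded, so an analytic convex penalty represents $\psi$. For $\sigma<1$ it grows exponentially in $\mu^2$ along a sequence, so not even a convex program does. Hence no condition on $P$ and $A$ alone can replace $(\mathrm G_\lambda)$.

*Example 3 (a convex program, but no convex penalty).* Let $X$ have density $e^{-|x|}/2$, and take $W=X^2$ and $\sigma=1$. The evidence is log-concave, and $(\mathrm G_1)$ is immediate. Since $|p_Y'|\le p_Y$, we have $|\psi_1(y)-y|=|(\log p_Y)'(y)|\le1$. Thus $\psi_2(y)\ge(|y|-1)^2$ for $|y|\ge1$. On the other hand, $\mathcal I(y)\le-\log p_Y(y)\le|y|+\text{const}$. So $(\mathrm G_0)$ fails.

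### 3.2 The cost of a convex penalty

Assume $\mathbb E\|Z\|^2<\infty$. Consider the convex lsc penalties for which (1) has a unique minimizer $\psi_\phi(y)$ for every $y$. The map $\psi_\phi$ has a closed graph and is therefore Borel. The cost of convexity is
$$\Delta:=\inf_\phi\mathbb E\|\psi_\phi(Y)-Z\|^2-\mathbb E\|\psi(Y)-Z\|^2.$$
We use the coordinates (8), so that $T=X+B$ with $B\sim\mathcal N(0,\mathbf I_r)$. Let $\Pi$ be the set of 1-Lipschitz gradients of convex functions on $\mathbb R^r$. By Moreau's theorem [19], these are exactly the proximity operators of proper convex lsc functions.

**Theorem 3.** *We have*
$$\Delta=\min_{\pi\in\Pi}\mathbb E\,\|L^+(\pi(T)-\psi_1(T))\|^2.\tag{10}$$
*In particular, $\Delta$ depends on $P$ only through the law of $AZ$, and $\Delta=0$ if and only if $p_Y$ is log-concave. Moreover, for every $A$ and $\Sigma$,*
$$\sup_P\Delta=\operatorname{tr}(A^\top\Sigma^{-1}A)^+.\tag{11}$$

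*Proof.* By orthogonality, an estimator with coordinates $(\pi(T),\theta(T))$ has excess risk
$$\mathbb E\|L^+(\pi(T)-\psi_1(T))\|^2+\mathbb E\|\theta(T)-\psi_2(T)\|^2.\tag{12}$$

*Lower bound in (10).* Suppose $(\pi,\theta)=\psi_\phi$. Optimality gives $(t-\pi(t),0)\in\partial\phi(\pi(t),\theta(t))$. Monotonicity of $\partial\phi$ then yields
$$\|\pi(t)-\pi(t')\|^2\le\langle t-t',\pi(t)-\pi(t')\rangle,$$
so $\pi$ is 1-Lipschitz. It is also a selection of subgradients of the convex function (6). Being continuous, it is the gradient of that function. Hence $\pi\in\Pi$, and (12) gives the bound.

*Upper bound in (10).* Given $\pi\in\Pi$ and $0<\epsilon<1/2$, let
$$\pi_\epsilon(t):=\epsilon t+(1-2\epsilon)\,\mathbb E\,\pi(t+\epsilon B).$$
Then $\|\pi_\epsilon(t)-\pi(t)\|\le c\,\epsilon(1+\|t\|)$, with $c$ independent of $\epsilon$. Also $\pi_\epsilon=\nabla u$ for a smooth $u$ with $\epsilon\mathbf I\preceq\nabla^2u\preceq(1-\epsilon)\mathbf I$. Therefore $\pi_\epsilon$ is a diffeomorphism of $\mathbb R^r$, the function $f=u^*-\frac12\|\cdot\|^2$ is smooth and strongly convex, and $\pi_\epsilon(t)$ is the unique minimizer of $\frac12\|t-x\|^2+f(x)$. Add a constant to make $f\ge0$.

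Choose a bounded continuous $\theta$ with $\mathbb E\|\theta(T)-\psi_2(T)\|^2\le\epsilon$. Lemma 2, applied to $f$ and $g=\theta\circ\pi_\epsilon^{-1}$, gives a smooth convex penalty with $\psi_\phi=(\pi_\epsilon,\theta)$. Now let $\epsilon\to0$ in (12).

*Attainment.* A minimizing sequence in (10) is 1-Lipschitz and bounded in $L^2(p_T)$, hence locally uniformly bounded. A subsequence converges locally uniformly, as do its convex potentials normalized at $0$. The limit lies in $\Pi$, and it is a minimizer by Fatou's lemma. Since $p_T>0$, we get $\Delta=0$ if and only if $\psi_1\in\Pi$. This is equivalent to $C\preceq\mathbf I$, which is $(\mathrm V_0)$.

*Proof of (11).* Since $LL^\top$ is diagonal, $\|L^+x\|^2=\sum_id_ix_i^2$, where $\sum_id_i=\operatorname{tr}(A^\top\Sigma^{-1}A)^+$. Take $\pi(t)=t$ in (10). As $T-\psi_1(T)=\mathbb E(B\mid T)$, Jensen's inequality gives $\Delta\le\sum_id_i$.

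For sharpness, let the $X_i$ be independent and uniform on $\{R,2R,\ldots,kR\}$ with $k\ge2$, and let $W$ be an independent standard Gaussian vector. Put $\gamma_R=\mathbb E(B_1^2\mathbf 1_{|B_1|>R/2})$. Rounding $T_i$ to the nearest atom is exact when $|B_i|<R/2$, and errs by at most $2|B_i|$ otherwise. So the MMSE of $X_i$ is at most $4\gamma_R$.

Fix $\pi\in\Pi$ and condition on $(T_j)_{j\ne i}$, which is independent of $(X_i,B_i)$. Then $\pi_i(T)-X_i=B_i-\rho(T_i)$, where $\rho(t_i)=t_i-\pi_i(t)$ is Lipschitz and nondecreasing. Let $\xi=B_i\mathbf 1_S$, where
$$S=\{0<B_i\le R/2,\ X_i\ne kR\}\cup\{-R/2\le B_i<0,\ X_i\ne R\}.$$
By symmetry of $B_i$ and monotonicity of $\rho$,
$$\mathbb E\,\xi\rho(T_i)=\frac1k\sum_{j=1}^{k-1}\mathbb E\Big[B_i\mathbf 1_{0<B_i\le R/2}\big(\rho(jR+B_i)-\rho((j+1)R-B_i)\big)\Big]\le0.$$
Since $\xi B_i=\xi^2$, it follows that
$$\mathbb E(B_i-\rho(T_i))^2\ge2\,\mathbb E\,\xi(B_i-\rho(T_i))-\mathbb E\,\xi^2\ge\mathbb E\,\xi^2=(1-\tfrac1k)(1-\gamma_R).$$
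Subtracting the MMSE of each coordinate and using (10), we obtain
$$\Delta\ge\big[(1-\tfrac1k)(1-\gamma_R)-4\gamma_R\big]\sum_id_i.$$
Letting $k,R\to\infty$ proves (11). $\square$

Theorems 2 and 3 separate two obstructions. If the evidence is not log-concave, convex penalties stay a positive distance from the Bayes risk. If it is log-concave but $(\mathrm G_0)$ fails, they approach the Bayes risk although none of them represents $\psi$.

For $\Sigma=\sigma^2\mathbf I$, the cost is at most $\sigma^2\|A^+\|_F^2$, whatever the prior and the dimension of the kernel. This is compatible with the barriers of [11, 12], because our penalties are tailored to $A$.

## 4 Prospects

Our penalties are given by infinite series and approximation theorems, and we make no claim that they can be evaluated efficiently. It would be useful to identify priors for which a tractable lift exists.

A borderline regularity question also remains. When $(\mathrm V_\lambda)$ holds but is not strict at some observation, Theorem 2 gives a $C^\infty$ penalty under $(\mathrm G_\lambda)$. We do not know whether an analytic one always exists in that case.

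Finally, Lemma 2 does not involve Gaussian noise. It may therefore help to carry the denoising results of [3] for other noise models over to under-determined problems.
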